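# An Entropy Law for the Information Cost of Prediction Targets in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

All prediction targets of a diffusion model describe the same ideal denoiser, so a preference among them must come from a limit on the network. In this work, we allow arbitrary nonlinear, time-conditioned networks and limit only their *load*: the entropy of the discrete messages they pass while generating one sample. We consider the targets $u=kx-(1-k)n$ and any data density on $\mathbb R^D$ with finite second moment and finite log-likelihood variance $V^2$. We determine the least load needed for arbitrarily accurate generation, up to an additive logarithmic term. Up to a further $O(V+\sqrt D)$, it is the minimum of $\max\{I(x;u),I(n;u)\}$ over couplings of data $x$ and noise $n$. This quantity has a unique minimizing target,
$$\operatorname{logit}k^*=\frac{h(n)-h(x)}{D},$$
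where $h$ is differential entropy. When $V$ is large, applying the formula to each likelihood level is optimal among randomly drawn targets, up to $\sqrt D$ times logarithmic factors. For Ahlfors-regular data of dimension $0<d<D$ and Wasserstein accuracy $\varepsilon\to0$, the least loads of $x$-prediction, $v$-prediction and the best target are asymptotic to $d$, $D-d$ and $d(D-d)/D$ times $\log(1/\varepsilon)$. Furthermore, a time-dependent target fitted by the population velocity loss, with vanishing noise at the network input, attains the end-to-end skip gain of $k^*$. Our lower bounds hold for any number of sampling steps. The matching upper bounds use random codes rather than trained networks.

## 1 Introduction

A diffusion network can be asked to output the noise [2], the velocity [3, 4] or the clean data. Li and He [5] found that the last choice can succeed in pixel space where the other two fail. They explained this by capacity: a noisy target forces the network to preserve high-dimensional information. Jin and Wang [1] placed the three targets in the family $u=kx-(1-k)n$. For a time-shared linear network on a whitened $d$-dimensional subspace, with uniform time sampling and the $u$-loss, they derived $k^*=D/(D+d)$. They also proposed $k$-Diff, which learns $k$.

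Three questions remain. First, which property of the data selects the target for a nonlinear network? For general covariance $\Sigma$, the formula of [1] becomes $D/(D+\operatorname{Tr}\Sigma)$, which is $1/2$ for every standardized dataset. Its ambient loss term also disappears once the linear network may depend on time. Second, how does the target affect the generated samples, as opposed to the training loss? Nonlinear networks and sample quality are both left open in [1]. Finally, why should a target learned from the loss be a good one?

In this work, we answer these questions when capacity is measured by information. The starting point is an identity for the family of [1]. On any time grid, its Euler sampler returns
$$\hat x=s\,n+T,\qquad s=\frac{1-k}{k},$$
where $n$ is the initial noise and $T$ is a linear combination of network outputs. The target therefore fixes how much noise reaches the sample without passing through the network. We ask how small the entropy of $T$ can be if $\hat x$ is to follow the data distribution.

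For densities with finite second moment and log-likelihood variance, Theorem 3.2 answers this up to a logarithmic term. The answer involves two costs, one for recovering the data and one for removing the noise. They combine by a maximum, because one message can serve both purposes. Theorem 3.3 shows that the two costs move in opposite directions as $k$ varies, and that they balance exactly when $sn$ has the entropy of the data. This target minimizes the load up to a term of order $V+\sqrt D$ and a logarithm.

Theorem 3.4 turns this into a sharp law in the intrinsic dimension of regular manifolds and fractals. Theorem 3.5 removes the error term $V$ by letting the target vary between samples. Finally, Theorem 4.1 shows that population training of a time-dependent target, with slightly noisy network inputs, finds the same value of $s$ in the small-noise limit.

## 2 Related Work

**Choosing the Prediction Target.** EDM [6] sets its skip coefficient from the data variance. AsymFlow [7] and AnisoFlow [8] use direction-dependent targets, and [8] analyzes them by holding the network's errors locally fixed. Martin et al. [9] compare targets direction by direction in a Gaussian model. Gagneux et al. [10] show experimentally that the architecture also matters. Our criterion depends on the full distribution, and it ranges over all networks.

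**Capacity Lower Bounds.** A low-rank output layer imposes a floor on the loss [11]. Kang et al. [12] and Kim [13] prove denoising floors for a linear input bottleneck followed by arbitrary computation. Kim notes that the guarantee does not cover nonlinear compression. The input gain required by noise prediction is bounded in [14]. These results concern the denoiser at a given noise level. Ours concern the generated distribution, allow nonlinear compression, and come with matching upper bounds.

**Entropy Transport.** The least entropy of a displacement carrying one law to another is the *entropy transport distance*, which Tao [15] introduced on discrete groups. He bounded the distance to the uniform law on a finite group, sharply up to constants. We characterize the distance between densities on $\mathbb R^D$ with leading constant one. The proof uses soft covering [16, 17] on both marginals at once. A maximum of two mutual informations appears for a related reason in the output-constrained coding of Saldi, Linder and Yüksel [18], where the decoder has no skip path. Logarithmic one-shot overheads are familiar from [19]. The cost $d\log(1/\varepsilon)$ of $x$-prediction is classical rate–distortion theory [20].

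**Denoising Error and Entropy.** Entropy is an integral of denoising errors [21, 22]. Skip coefficients given by the mean diagonal or mean trace of the denoiser's Jacobian were proposed for solvers and for distillation in [23, 24]. Section 4 obtains the trace coefficient as a limit of joint training and connects it to the least load.

## 3 Theoretical Analysis of the Least-Load Prediction

Let $x\sim\mu$ on $\mathbb R^D$ and $n\sim\mathcal N(0,I)$. Flow matching uses $z=tx+(1-t)n$ and $v=x-n$. A prediction $\hat u$ of $u=kx-(1-k)n$ gives the velocity
$$\hat v=\frac{(1-2k)z+\hat u}{\gamma(t)},\qquad \gamma(t)=k(1-t)+(1-k)t. \tag{1}$$
Logarithms are natural. We write $H$ for Shannon entropy, which is infinite for non-discrete variables, and $W_2$ for the quadratic Wasserstein distance. The letter $C$ denotes an absolute constant unless stated otherwise.

### 3.1 Problem Definition

Fix $k\in(0,1]$ and a grid $0=t_0<\dots<t_N=1$. Since $\gamma'=1-2k$, an Euler step reads
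$$z_{j+1}=\frac{\gamma(t_{j+1})}{\gamma(t_j)}z_j+\frac{t_{j+1}-t_j}{\gamma(t_j)}\hat u_j .$$
Starting from $z_0=n$, the ratios telescope and give
$$\hat x=s\,n+T,\qquad T=\sum_jc_j\hat u_j, \tag{2}$$
with deterministic $c_j$ and $s=\gamma(1)/\gamma(0)=(1-k)/k$. We call $s$ the **gain**. It is $0$ for $x$-prediction and $1$ for $v$-prediction, and it diverges as the target approaches noise prediction. Note that $\operatorname{logit}k=-\log s$.

More generally, call a sampler *linear* if each state is a deterministic scalar combination of earlier states, network outputs and fresh standard Gaussian vectors. This includes Heun steps, guidance, clamped denominators, time-dependent targets and stochastic samplers. Collecting the Gaussian terms puts every linear sampler in the form (2) for some gain $s\ge0$.

We require each output $\hat u_j$ to be a function of a discrete message $m_j$. The maps from input to message and from message to output are arbitrary measurable maps, and they may depend on $j$. The **load** is $H(m_0,m_1,\dots)$. For example, if each of $N$ calls passes through a cut of $r$ activations stored with $b$ bits each, the load is at most $Nrb\log2$.

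Let $B(s,\varepsilon)$ be the infimum of the load over all networks and all linear samplers of gain $s$ with $W_2(\operatorname{law}\hat x,\mu)<\varepsilon$. Set $B(s)=\lim_{\varepsilon\downarrow0}B(s,\varepsilon)$. A subscript will indicate the data law when needed.

**Lemma 3.1.** *Let $\mu$ have finite second moment. Then $B(s,\varepsilon)$ is the infimum of $H(T)$ over all pairs $(n,T)$ with $n$ standard Gaussian and $W_2(\operatorname{law}(sn+T),\mu)<\varepsilon$. It is unchanged if we allow only the Euler sampler with $k=1/(1+s)$ on any one prescribed grid. Moreover,*
$$B(s)=\inf H(x-sn), \tag{3}$$
*where the infimum is over couplings of $x\sim\mu$ and $n\sim\mathcal N(0,I)$.*

All proofs are in the appendices. Except in Section 3.4, we make the following assumption.

**Assumption (A).** The law $\mu$ has a density $p$ and a finite second moment, and $V^2=\operatorname{Var}(\log p(x))$ is finite.

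We write $K=2+D+\mathbb E\|x\|^2+|h(x)|+V$. This quantity enters the bounds only through its logarithm.

### 3.2 The Load of a Target

Fix $s>0$ and let $q$ be the density of $sn$. For a coupling of $x$ and $n$, put $U=x-sn=u/k$. If $I(x;U)<\infty$, then $x$ has a conditional density $f(\cdot\mid U)$. The information densities
$$i_x=\log\frac{f(x\mid U)}{p(x)},\qquad i_n=\log\frac{f(x\mid U)}{q(sn)}$$
have means $I(x;u)$ and $I(n;u)$. Taking infima over such couplings, define
$$R^\sharp(s)=\inf\mathbb E\max\{i_x,i_n\},\qquad R(s)=\inf\max\{I(x;u),\,I(n;u)\}.$$
Let $\bar R(s)$ be the value of the last maximum when $x$ and $n$ are independent, as they are in training.

**Theorem 3.2.** *Under (A), for every $s>0$,*
$$R^\sharp(s)\le B(s)\le R^\sharp(s)+C\log\big(K+s+|\log s|\big), \tag{4}$$
$$R(s)\le R^\sharp(s)\le R(s)+\tfrac12\big(V+\sqrt{D/2}\big), \tag{5}$$
$$\bar R(s)-\tfrac D2\log2\le R(s)\le\bar R(s). \tag{6}$$

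**Remark.** First, $I(x;u)$ measures **data recovery** and $I(n;u)$ measures **noise elimination**. They are nonlinear counterparts of the two modes identified in [1]. Second, the error in (4) is $O(\log D)$ whenever $K$, $s$ and $|\log s|$ are polynomially bounded in $D$. Third, the error in (5) is $O(\sqrt D)$ for log-concave data, for which $V^2\le D$ [25]. Fourth, by (6), the ordinary training target determines $R$ to within half a bit per coordinate.

### 3.3 The Optimal $k$

The coupling that attains $R(s)$ need not be explicit. The best gain nevertheless has a closed form:
$$s^*=\exp\frac{h(x)-h(n)}D,\qquad\text{equivalently}\qquad \operatorname{logit}k^*=\frac{h(n)-h(x)}D. \tag{7}$$
Thus $(s^*)^2$ is the entropy power of the data.

**Theorem 3.3.** *If $\mu$ has finite second moment and finite differential entropy, then $R$ is strictly decreasing on $(0,s^*]$ and strictly increasing on $[s^*,\infty)$. Under (A), the following also hold.*

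1. *$B(s^*)\le\inf_{s\ge0}B(s)+\frac12\big(V+\sqrt{D/2}\big)+C\log K$.*
2. *$B(s)\ge D\,|\log(s/s^*)|$ for every $s>0$.*
3. *For data made of $m$ independent blocks with law $\mu$, we have $B_{\mu^{\otimes m}}(s)/m\to R_\mu(s)$ for every $s>0$. Hence $k^*$ is the unique minimizer of the limiting load per block.*

For data normalized so that $\mathbb E\|x\|^2=D$, formula (7) becomes
$$\operatorname{logit}k^*=\frac1D\,\mathrm{KL}\big(\mu\,\|\,\mathcal N(0,I)\big).$$
The left side is the parameter that $k$-Diff trains. For such data there are three consequences.

- **Velocity prediction** minimizes $R$ exactly when the data are standard Gaussian.
- **The noise side**, $k<1/2$, never minimizes $R$.
- **Data prediction** is approached exponentially fast in the relative entropy per coordinate.

The theorem also fixes the scale of a matrix-valued target such as those of [8]. If the gain is an invertible matrix $S$, apply it to $S^{-1}x$. Among positive multiples of $S$, the one that minimizes $R$ has log-determinant (in absolute value of the determinant) equal to $h(x)-h(n)$.

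### 3.4 The Role of Intrinsic Dimension

Call $\mu$ *Ahlfors $d$-regular* if it has compact support and every ball of radius $r\le1$ centered in the support has mass between $c_1r^d$ and $c_2r^d$, for constants $c_1,c_2>0$. Examples include densities bounded above and below on compact smooth $d$-dimensional submanifolds.

**Theorem 3.4.** *Let $\mu$ be Ahlfors $d$-regular with $0<d<D$. As $\varepsilon\to0$, uniformly in $s\in[0,1]$,*
$$B(s,\varepsilon)=\max\Big\{d\log\frac1{\max(s,\varepsilon)},\ (D-d)\log\frac s\varepsilon\Big\}+O\Big(\log\log\frac1\varepsilon\Big). \tag{8}$$
*For $s>1$, we have $B(s,\varepsilon)\ge(D-d)\log(1/\varepsilon)-O(1)$. The implied constants depend only on $\mu$ and $D$.*

Up to the error in (8), this gives the following loads.

| Target | Least load |
|---|---|
| $x$-prediction | $d\log(1/\varepsilon)$ |
| $v$-prediction, or any fixed $k\in[\frac12,1)$ | $(D-d)\log(1/\varepsilon)$ |
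| Best target, $k=1/(1+\varepsilon^{1-d/D})$ | $\frac{d(D-d)}{D}\log(1/\varepsilon)$ |

To leading order, $x$-prediction beats $v$-prediction exactly when $d<D/2$. An intermediate target beats both for every $0<d<D$. The advantage is a factor of two at $d=D/2$. When $d\ll D$, $x$-prediction is within a factor $1/(1-d/D)$ of optimal.

### 3.5 Data of Varying Complexity

A dataset that mixes simple and complex samples can have $V$ of order $D$. The error in Theorem 3.3(1) is then substantial. We can remove it by choosing the target separately for each sample.

Let $\ell=\lfloor-\log p(x)\rfloor$. Write $\pi_l=\mathbb P(\ell=l)$, let $\mu_l$ be the law of $x$ given $\ell=l$, and let $s_l$ be the gain (7) of $\mu_l$. A sampler that draws $\ell$ first and then uses gain $s_\ell$ has least load
$$B_{\rm lev}=H(\ell)+\sum_l\pi_lB_{\mu_l}(s_l),$$
where we charge for the level as well.

**Theorem 3.5.** *Assume (A). Let $S>0$ and $T$ be discrete, with $S$ independent of the standard Gaussian $n$ and with $Sn+T\sim\mu$. Then*
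$$B_{\rm lev}\le H(S,T)+C\big(\sqrt{D\log K}+\log K\big).$$

The comparison covers every rule that draws a target before sampling. By (3), it includes every constant target.

## 4 Learning the Least-Load Gain

With an unrestricted network, the optimal velocity loss does not depend on $k$. We break this tie by giving the network a slightly noisy input while keeping the skip path exact. Take $x$, $n$ and $\xi\sim\mathcal N(0,I)$ independent, fix $\rho>0$, and use in (1)
$$\hat u=\hat u\big(z+\rho(1-t)\xi,\ t\big).$$
As in the time-dependent version of $k$-Diff, let $k$ vary with $t$. When the linear part of (1) is integrated exactly, a schedule $k(t)$ has gain $\exp\int_0^1(1-2k(t))/\gamma(t)\,dt$. Define
$$\theta(\omega)=\frac{\mathbb E\|x-\mathbb E[x\mid x+\omega n]\|^2}{D\omega^2},\qquad \beta=\sqrt{1+\rho^2}.$$

**Theorem 4.1.** *Assume (A). For each $t\in(0,1)$, minimize $\mathbb E\|\hat v-v\|^2$ jointly over measurable $\hat u$ and $k\in[0,1]$. The minimizing $k=k_\rho(t)$ is unique and satisfies*
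$$\frac{1-k_\rho(t)}{k_\rho(t)}=\beta^2\omega\,\frac{\theta(\beta\omega)}{1-\theta(\beta\omega)},\qquad\omega=\frac{1-t}t. \tag{9}$$
*The gain $s_\rho$ of this schedule obeys*
$$-\frac{\rho^2}2\le\log\frac{s_\rho}{s^*}\le\rho^2\int_0^\infty\theta(\omega)\big(1-\theta(\omega)\big)\frac{d\omega}\omega<\infty. \tag{10}$$
*In particular, $s_\rho\to s^*$ as $\rho\to0$.*

The minimization is separate at each time, so the result does not depend on the time sampler or on any fixed positive loss weight. By Lemma 3.1, the gain is the only feature of a schedule that affects its least load. In this setting, training therefore finds the gain (7) without estimating an entropy or a dimension.

## 5 Comparison with Reported Experiments

We ran no experiments, but (7) can be bounded from published likelihoods. Rescale 8-bit images to $[-1,1]$ and dequantize them uniformly. A model that achieves $b$ bits per dimension shows that $h(x)/D\le(b-7)\log2$, and hence $s^*\le2^{b-7}/\sqrt{2\pi e}$. The value $b=3.40$ for ImageNet-64 [26] gives $k^*\ge0.98$.

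In [1], the learned $k$ approaches $1$ on ImageNet-256 pixels and settles at $0.66$ on latents. For normalized latents, (7) would associate the second value with a relative entropy of about $0.66$ nats per coordinate, which we have not measured. These are consistency checks only, since the resolutions and the network constraints differ.

## 6 Conclusion and Limitation

We characterized the information that a diffusion network must carry under each target, for densities with finite second moment and log-likelihood variance. Up to the stated errors, the cheapest target is the one whose skip path delivers noise with the entropy of the data. On Ahlfors-regular data, the least load is asymptotic to $\frac{d(D-d)}D\log(1/\varepsilon)$.

**Limitations.** Load ignores computation and parameter count. Our upper bounds use a random code in a single active network call, and we do not show that flow matching regression attains them. In current architectures, rank or optimization may be a tighter constraint than load, so we do not claim that $k^*$ minimizes FID. Theorem 4.1 concerns population minimizers, a time-dependent target and input noise. It does not cover a constant $k$ trained by stochastic gradients.

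## Appendix A. Derivation of the Reduction in Lemma 3.1

Throughout the appendices we use the chain rule, data processing, and the Gaussian maximum-entropy bound. We also use that relative entropy is jointly lower semicontinuous under weak convergence [27]. The same then holds for mutual information and for $H(T)=I(T;T)$. The symbol $\xi$ denotes a fresh standard Gaussian vector.

In (2), $T$ is a function of the messages, so the load is at least $H(T)$.

Conversely, let $(n,T)$ be an admissible pair with $T$ discrete. Partition $\mathbb R^D$ into cubes of diameter $\eta$. Gaussian measure has no atoms, so each cube $Q$ splits into sets $Q_a$ of Gaussian measure $\mathbb P(n\in Q,\,T=a)$. Define $e(z)=a$ on $Q_a$. For standard Gaussian $z_0$, the pair (cube of $z_0$, $e(z_0)$) has the law of (cube of $n$, $T$). Hence the laws of $sz_0+e(z_0)$ and $sn+T$ are within $s\eta$ in $W_2$. For small $\eta$, the accuracy requirement still holds.

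On the prescribed grid, let the network output zero until its last call. That call sees $\gamma(t_{N-1})z_0/k$, which determines $z_0$, and its coefficient $c_{N-1}$ is nonzero. Let it send $e(z_0)$ and output $e(z_0)/c_{N-1}$. The load is $H(T)$. This proves the first two claims, and also "$\le$" in (3).

For "$\ge$", suppose $B(s)<\infty$. Choose $(n_i,T_i)$ such that the law of $sn_i+T_i$ tends to $\mu$ and $H(T_i)\to B(s)$. The pairs $(sn_i+T_i,n_i)$ are tight, so a subsequence converges in law to a coupling $(x,n)$. Along it, $T_i\to x-sn$ in law. Lower semicontinuity gives $H(x-sn)\le B(s)$. ∎

## Appendix B. Derivation of the Load in Theorem 3.2

### B.1 The Balance Identity and Equations (5) and (6)

Let $x\sim p$ and $y\sim q$ have finite differential entropies, and put $U=x-y$. If either $I(x;U)$ or $I(y;U)$ is finite, then $x$ has a conditional density $f(\cdot\mid U)$, and that of $y$ is its translate $f(\cdot+U\mid U)$. The two information densities differ by the integrable variable $\Delta=\log p(x)-\log q(y)$. Therefore
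$$I(y;U)=I(x;U)+h(y)-h(x). \tag{11}$$

Now take $y=sn$. The left side of (5) is Jensen's inequality. The identity $2\max(a,b)=a+b+|a-b|$ gives
$$\mathbb E\max\{i_x,i_n\}\le\max\{\mathbb Ei_x,\mathbb Ei_n\}+\tfrac12\mathbb E|\Delta-\mathbb E\Delta|.$$
Since $\operatorname{Var}(\log q(y))=D/2$, the right side of (5) follows.

For (6), let $y'$ be a copy of $y$ independent of $(x,y)$. Every coupling satisfies
$$I(x;U)\ge I(x+y';U)=h(x+y')-h(y+y'\mid U)\ge h(x+y')-h(y)-\tfrac D2\log2.$$
The independent coupling has $I(x;U)=h(x+y')-h(y)<\infty$. By (11), taking the maximum of the two informations adds $(h(y)-h(x))_+$ to $I(x;U)$ for every coupling. This proves (6). It also shows that, with $x$ and $n$ independent,
$$\bar R(s)=h(x+sn)-\min\{h(x),h(sn)\}. \tag{12}$$

### B.2 The Lower Bound in (4)

Suppose $U$ is discrete with finite entropy and mass function $P$. For every atom $a$, almost everywhere,
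$$P(a)f(x\mid a)\le\min\{p(x),\,q(x-a)\}.$$
Hence $\max\{i_x,i_n\}\le-\log P(U)$ almost surely. Taking expectations and using (3) gives $R^\sharp\le B$.

### B.3 Transporting a Small Remainder

A *piece* is a pair $(g,a)$, where $g\ge0$ is integrable and $a\in\mathbb R^D$. It moves the mass $g(x)\,dx$ from $x-a$ to $x$. A countable family of pieces *matches* $(p',q')$ if, almost everywhere,
$$\sum_ig_i(x)=p'(x),\qquad\sum_ig_i(y+a_i)=q'(y).$$
Its *cost* is $\sum_im_i\log(1/m_i)$, where $m_i=\int g_i$. A family matching $(p,q)$ defines a coupling for which $H(x-y)$ is at most the cost.

Put
$$w_1(x)=\log_+p(x)+\|x\|_1+D\log2,\qquad w_2(y)=\log_+q(y)+\|y\|_1,$$
and $M=\|w_1\|_{L^2(p)}+\|w_2\|_{L^2(q)}$. Under (A),
$$M\le|h(x)|+V+\sqrt{D\,\mathbb E\|x\|^2}+D\big(\log2+s+|\log s|\big). \tag{13}$$

**Lemma B.1.** *If $0\le p'\le p$ and $0\le q'\le q$ both have mass $\delta$, then some family matches $(p',q')$ at cost at most $2(M+2)\sqrt\delta$.*

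*Proof.* Assume $\delta>0$. Draw $a$ from the density $2^{-D}e^{-\|a\|_1}$, and take $g(x)=\min\{p'(x),q'(x-a)\}$. Since $\min(b,c)\max(b,c)=bc$, the expected mass of this piece is at least
$$\iint p'(x)q'(y)\,e^{-w_1(x)-w_2(y)}\,dx\,dy\ \ge\ \delta^2e^{-M/\sqrt\delta}.$$
The inequality uses Jensen's inequality and the Cauchy–Schwarz bound $\int p'w_1+\int q'w_2\le M\sqrt\delta$.

Choose an $a$ whose piece has at least this mass $m$. Since $\log(1/\delta)\le\delta^{-1/2}$, we have $\log(1/m)\le(M+2)/\sqrt\delta$. Subtract the piece from both marginals and repeat.

The remaining masses $\delta_j$ decrease to zero, because each decrement is at least a positive increasing function of $\delta_j$. The pieces therefore match $(p',q')$. Their cost is at most
$$\sum_j(\delta_j-\delta_{j+1})\frac{M+2}{\sqrt{\delta_j}}\le(M+2)\int_0^\delta r^{-1/2}\,dr=2(M+2)\sqrt\delta.\qquad∎$$

Taking $\delta=1$ gives $R^\sharp\le B\le2M+4$.

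### B.4 The Upper Bound in (4)

Fix a coupling for which $J=\max\{i_x,i_n\}$ has finite mean. We may set $f(x\mid a)=0$ wherever $p(x)q(x-a)=0$. Let $L=L(x,U)=\lceil J_+\rceil$. Then
$$f(x\mid a)\le e^l\min\{p(x),q(x-a)\}\quad\text{whenever }L(x,a)=l. \tag{14}$$
Also $\mathbb EJ_-\le\mathbb E[p(x)/f(x\mid U)]\le1$, so $\mathbb EL\le\mathbb EJ+2$.

**Random pieces.** Let $A=(2M+5)^4$ and $Q_l=\lceil Ae^l\rceil$. For $l\ge0$ and $1\le j\le Q_l$, draw shifts $a_{lj}$ independently from the law of $U$. Set
$$g_{lj}(x)=Q_l^{-1}f(x\mid a_{lj})\,\mathbf 1\{L(x,a_{lj})=l\},$$
$$\hat p(x)=\sum_{l,j}g_{lj}(x),\qquad\hat q(y)=\sum_{l,j}g_{lj}(y+a_{lj}).$$
Then $\mathbb E\hat p=p$ and $\mathbb E\hat q=q$ almost everywhere. By independence and (14),
$$\operatorname{Var}\hat p(x)\le\sum_l\frac{e^lp(x)}{Q_l}\,\mathbb E_U\big[f(x\mid U)\mathbf 1\{L(x,U)=l\}\big]\le\frac{p(x)^2}A.$$
The other bound in (14) gives $\operatorname{Var}\hat q(y)\le q(y)^2/A$ in the same way. Thus a single set of shifts covers both marginals. The positive part of a centered variable has half its mean absolute value, so
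$$\mathbb E\int(\hat p-p)_++\mathbb E\int(\hat q-q)_+\le A^{-1/2}.$$

**Trimming.** Multiply each $g_{lj}(x)$ by
$$\min\Big\{1,\frac{p(x)}{\hat p(x)}\Big\}\cdot\min\Big\{1,\frac{q(x-a_{lj})}{\hat q(x-a_{lj})}\Big\}.$$
The trimmed pieces have marginals at most $p$ and $q$. The total mass removed is at most $\int(\hat p-p)_++\int(\hat q-q)_+$. Since $\mathbb E\int\hat p=1$, the unmatched mass $\delta$ satisfies $\mathbb E\delta\le A^{-1/2}$. Match this remainder by Lemma B.1.

**Cost.** Let $m_{lj}$ be the trimmed masses. The weights $\lambda_{lj}=1/((l+1)(l+2)Q_l)$ sum to one. The inequality $m\log(\lambda/m)\le\lambda-m$ gives
$$\sum m_{lj}\log\frac1{m_{lj}}\le\sum m_{lj}\log\frac1{\lambda_{lj}}+\delta.$$
We have $\mathbb E\sum_jm_{lj}\le\mathbb P(L=l)$ and $Q_l\le2Ae^l$. By Jensen's inequality, the expected total cost is therefore at most
$$\mathbb EL+\log(2A)+2\log(\mathbb EL+2)+(2M+5)\,\mathbb E\sqrt\delta.$$
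The last term is at most $1$. Some choice of shifts achieves this bound. Letting $\mathbb EJ\downarrow R^\sharp\le2M+4$ yields
$$B(s)\le R^\sharp(s)+6\log(2M+8)+4.$$
Together with (13), this proves (4). ∎

## Appendix C. Derivation of the Optimal $k$ in Theorem 3.3

Define, over couplings,
$$F(s)=\min I(x;\,x-sn),\qquad G(s)=\min I(n;\,x-sn).$$
Both are finite, as the independent coupling shows. Both minima are attained, because the set of couplings is weakly compact and mutual information is lower semicontinuous. By (11),
$$G(s)=F(s)+D\log(s/s^*),\qquad R=\max\{F,G\}. \tag{15}$$
Fix $0<s<s'$ and put $b=\sqrt{s'^2-s^2}$.

**Step 1: $F(s')\le F(s)$, strictly if $F(s)>0$.** Take an optimal coupling at $s$, with $U=x-sn$. The vector $n'=(sn+b\xi)/s'$ is standard Gaussian, and $U'=x-s'n'=U-b\xi$. Data processing gives
$$F(s')\le I(x;U')\le I(x;U)=F(s).$$

Suppose equality holds. Then $I(x;U\mid U')=0$, and we always have $I(x;U'\mid U)=0$. So $\mathbb P(x\in E\mid U)=\mathbb P(x\in E\mid U')$ almost surely for every Borel set $E$. The Gaussian kernel is positive, so the law of $(U,U')$ has the same null sets as the product of its marginals. A function of $U$ that equals a function of $U'$ must then be constant. Hence $x$ is independent of $U$, and $F(s)=0$.

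**Step 2: $G(s)\le G(s')$, strictly if $G(s')>0$.** Take an optimal coupling $(x,n')$ at $s'$, with $U'=x-s'n'$. Define
$$n=\frac{sn'+b\xi}{s'},\qquad\zeta=\frac{bn'-s\xi}{s'}.$$
These are independent standard Gaussians with $sn+b\zeta=s'n'$. Thus $U=x-sn=U'+b\zeta$, and
$$I(n;U)\le I(n;U',\zeta)=I(n;U'\mid\zeta)=I(n,\zeta;U')-I(\zeta;U').$$
The pair $(n,\zeta)$ is an invertible function of $(n',\xi)$, and $\xi$ is independent of $(n',U')$. Hence $I(n,\zeta;U')=G(s')$, and
$$G(s)\le G(s')-I(\zeta;U').$$

If $I(\zeta;U')=0$, the characteristic function of $(\zeta,U')$ factorizes. Dividing by the nonvanishing characteristic function of $s\xi/s'$ shows that $n'$ and $U'$ are independent. Then $G(s')=0$.

**Step 3: the minimizer.** By (15), $R=F$ on $(0,s^*]$ and $F>0$ on $(0,s^*)$. Likewise $R=G$ on $[s^*,\infty)$ and $G>0$ on $(s^*,\infty)$. Steps 1 and 2 give the strict monotonicity.

**Step 4: the consequences.** We have $s^*\le(\mathbb E\|x\|^2/D)^{1/2}\le K$ and $|\log s^*|\le K$. Claim 1 follows from (4), (5) and $R(s^*)\le R(s)\le B(s)$, noting that $B(0)=\infty$. Claim 2 follows from (15) and $F,G\ge0$.

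For claim 3, independence of the blocks gives $I(x;U)\ge\sum_iI(x_i;U_i)$, with equality for product couplings. So $F$ is multiplied by $m$, and by (15) so is $R$. The errors in (4) and (5) are $O(\sqrt m)$. ∎

## Appendix D. Derivation of the Dimension Law in Theorem 3.4

Here constants may depend on $\mu$ and $D$. For $0<\tau\le2$, let $p_\tau$ be the density of $x+\tau\xi$. For every $y\in\mathbb R^D$ and every $x'$ in the support of $\mu$,
$$(D-d)\log\tau-C\ \le\ -\log p_\tau(y)\ \le\ (D-d)\log\tau+C+\frac{\|y-x'\|^2}{\tau^2}. \tag{16}$$
For the left inequality, note that every ball of any radius $r$ has mass at most $Cr^d$. Hence
$$\int e^{-\|y-x\|^2/2\tau^2}\mu(dx)=\int_0^\infty\mu\{x:\|x-y\|\le\tau r\}\,re^{-r^2/2}\,dr\le C\tau^d.$$
For the right inequality, restrict this integral to the ball of radius $\tau/2$ around $x'$.

Applying (16) at $y=x+\tau\xi$ and $x'=x$ gives
$$h(x+\tau\xi)=(D-d)\log\tau+O(1),\qquad\operatorname{Var}\log p_\tau(x+\tau\xi)=O(1). \tag{17}$$

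**Upper bound.** Let $\tau=\varepsilon/(2\sqrt D)$. If $s\le\tau$, take $T$ to be $x$ rounded to a maximal $\varepsilon/4$-separated subset of the support. This set has $O(\varepsilon^{-d})$ points, and the $W_2$ error of $sn+T$ is at most $3\varepsilon/4$. So the load is at most $d\log(1/\varepsilon)+O(1)$.

If $\tau\le s\le1$, apply Theorem 3.2 to $p_\tau$, which is within $\varepsilon/2$ of $\mu$. By (17), it has $V=O(1)$ and $K=O(\log(1/\varepsilon))$. By (12), and by (17) at the scales $\tau$ and $\sqrt{s^2+\tau^2}$,
$$\bar R(s)=(D-d)\log s-\min\{(D-d)\log\tau,\ D\log s\}+O(1).$$
This is the maximum in (8) up to $O(1)$. The errors in (4) and (5) are $O(\log\log(1/\varepsilon))$.

**Lower bound.** Let $\hat x=sn+T$ be admissible, with $H(T)<\infty$. Couple $x\sim\mu$ to it so that $\mathbb E\|x-\hat x\|^2\le\varepsilon^2$ and $x$ is independent of $(n,T)$ given $\hat x$.

Suppose $s\le1$ and put $r=\max(s,\varepsilon)$. Then $\mathbb E\|x+r\xi-T\|^2\le Cr^2$. By (17) and the maximum-entropy bound,
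$$H(T)\ge I(\hat x;T)\ge I(x+r\xi;T)\ge h(x+r\xi)-h(x+r\xi-T)\ge d\log\frac1r-C. \tag{18}$$
This is the first term of (8), and it suffices when $s\le\varepsilon$.

Now let $s>\varepsilon$. Since $T$ is discrete, $\hat x$ has a density, and $h(\hat x)\ge h(sn)-H(T)>-\infty$. By (16),
$$h(\hat x)\le-\mathbb E\log p_\varepsilon(\hat x)\le(D-d)\log\varepsilon+C.$$
Identity (11) therefore gives
$$H(T)\ge I(n;T)\ge I(\hat x;T)+D\log s-(D-d)\log\varepsilon-C.$$
For $s\le1$, inserting (18) yields $(D-d)\log(s/\varepsilon)-C$. For $s>1$, using $I(\hat x;T)\ge0$ yields the last claim of the theorem. ∎

## Appendix E. Derivation of the Level-Wise Rule in Theorem 3.5

Assume $H(S,T)<\infty$ and set $x=Sn+T$. The level $\ell$ is an integer with $\mathbb E|\ell|\le K$, so $H(\ell)\le C\log K$.

For a value $a=(s,l)$ of $(S,\ell)$, let $\mu_a$ be the conditional law of $x$. Let $\kappa_a$ be the relative entropy of the conditional law of $n$ with respect to $\mathcal N(0,I)$. Both conditional laws have bounded densities and finite second moments, hence finite entropies. Since $S$ is independent of $n$, the average of $\kappa_a$ is
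$$I(n;S,\ell)=I(n;\ell\mid S)\le H(\ell). \tag{19}$$

**Step 1: restoring the Gaussian marginal.** With $\Phi(\kappa)=3\sqrt{2\kappa D}+5\kappa$, we claim that
$$R_{\mu_a}(s)\le H(T\mid a)+\Phi(\kappa_a). \tag{20}$$
In this step we condition on $a$ and write $\kappa=\kappa_a$. If $\kappa=0$, the coupling $(x,n)$ itself proves the claim.

Otherwise we use Talagrand's inequality, $W_2^2(\nu,\mathcal N(0,I))\le2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,I))$ [28]. It provides a standard Gaussian $n_0$ with $\mathbb E\|n-n_0\|^2\le2\kappa$. Put
$$\eta^2=\min\{1,\sqrt{2\kappa/D}\},\qquad n'=\sqrt{1-\eta^2}\,n_0+\eta\xi,\qquad W=n-n'.$$
Then $n'$ is standard Gaussian, and $U=x-sn'=T+sW$.

The vector $W$ is the output of a Gaussian channel with noise variance $\eta^2$ and input $n-\sqrt{1-\eta^2}\,n_0$. This input has $L^2$ norm at most $\sqrt{2\kappa}+\eta^2\sqrt D\le2\sqrt{2\kappa}$. Therefore
$$\iota:=I(x,T;W)\le\frac{8\kappa}{2\eta^2}\le2\sqrt{2\kappa D}+4\kappa.$$
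The chain rule gives $I(x;U)\le I(x;T)+\iota$. Applying (11) to both sides gives
$$I(n';U)\le I(n;T)+\iota+h(n')-h(n).$$
Finally, $\mathbb E\|n\|^2\ge D-2\sqrt{2\kappa D}$, so
$$h(n')-h(n)=\kappa+\tfrac12\big(D-\mathbb E\|n\|^2\big)\le\kappa+\sqrt{2\kappa D}.$$
Both $I(x;T)$ and $I(n;T)$ are at most $H(T\mid a)$, which proves (20).

**Step 2: moving to the gain $s_l$.** Let $s_a^*$ be the gain (7) of $\mu_a$, and let $p_l$ be the density of $\mu_l$. The function $\log p_l$ varies by at most $1$ on the level set. Hence
$$h(\mu_a)\le-\mathbb E_{\mu_a}\log p_l\le h(\mu_l)+1,$$
that is, $D\log(s_a^*/s_l)\le1$. It follows that
$$F_{\mu_a}(s_l)\le R_{\mu_a}(s_a^*)+1\le R_{\mu_a}(s)+1. \tag{21}$$
For the first inequality, use the monotonicity of $F$ if $s_l\ge s_a^*$, and otherwise use (15) and the monotonicity of $G$. The second inequality is Theorem 3.3.

**Step 3: mixing.** Fix $l$, and mix the couplings that attain $F_{\mu_a}(s_l)$ according to the law of $S$ given $\ell=l$. The result couples $\mu_l$ with a standard Gaussian and satisfies $I(x;U)\le H(S\mid\ell=l)+I(x;U\mid S)$. Also $R_{\mu_l}(s_l)=F_{\mu_l}(s_l)$ by (15). Averaging over $l$, and using (19)–(21) and the concavity of $\Phi$, we obtain
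$$\sum_l\pi_lR_{\mu_l}(s_l)\le H(S,T\mid\ell)+1+\Phi\big(H(\ell)\big). \tag{22}$$

**Step 4: coding each level.** Each $\mu_l$ satisfies (A) with $V\le1$. Write $K_l$ for its value of $K$. By Theorem 3.2 and the bounds on the gain in Step 4 of Appendix C,
$$B_{\mu_l}(s_l)\le R_{\mu_l}(s_l)+C\sqrt D+C\log K_l.$$
Since $|h(\mu_l)|\le|l|+1+\log(1/\pi_l)$, we have $\sum_l\pi_lK_l\le CK$. Jensen's inequality and (22) complete the proof. ∎

## Appendix F. Derivation of the Learned Gain in Theorem 4.1

**The minimizer.** Fix $t$. Put $y=z/t=x+\omega n$ and $\tilde y=x+\omega(n+\rho\xi)$, which is the network input divided by $t$. From (1),
$$(1-t)(\hat v-v)=c\,y+\phi(\tilde y)-x,\qquad c=\frac{(1-k)t}{\gamma(t)},$$
where $\phi$ ranges over all measurable maps as $\hat u$ does. The map $k\mapsto c$ is a bijection of $[0,1]$, with $(1-k)/k=\omega c/(1-c)$.

The vector $\zeta=(\rho n-\xi)/\beta$ is standard Gaussian and independent of $(x,\tilde y)$. Moreover,
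$$y=\frac{\rho^2}{\beta^2}x+\frac1{\beta^2}\tilde y+\frac{\omega\rho}\beta\zeta.$$
The noise level of $\tilde y$ is $\beta\omega$. Minimizing $\mathbb E\|cy+\phi(\tilde y)-x\|^2$ over $\phi$ therefore leaves
$$D\omega^2\Big[\Big(1-\frac{c\rho^2}{\beta^2}\Big)^2\beta^2\theta(\beta\omega)+\frac{c^2\rho^2}{\beta^2}\Big].$$
This strictly convex quadratic is minimized at
$$c(\omega)=\frac{\beta^2\theta(\beta\omega)}{1+\rho^2\theta(\beta\omega)}.$$
We have $\theta>0$ because $x$ has a density, and $\theta<1$ by comparison with the best linear estimator. So $c\in(0,1)$, and (9) follows.

**The entropy integral.** For $x$ with finite second moment, the I-MMSE identity [21] states that
$$\omega\frac d{d\omega}h(x+\omega n)=D\big(1-\theta(\omega)\big).$$
As $\omega\to0$, $h(x+\omega n)\to h(x)$. Indeed, convolution increases entropy, and the reverse bound follows from lower semicontinuity of the relative entropy to $\mathcal N(0,I)$ together with convergence of second moments. As $\omega\to\infty$, $h(x+\omega n)-D\log(1+\omega)\to h(n)$ by the maximum-entropy bound.

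In particular $\int_0^1(1-\theta)\,d\omega/\omega<\infty$. Also $\theta(\omega)\le\mathbb E\|x\|^2/(D\omega^2)$. The integral in (10) and those below therefore converge absolutely. Integrating the derivative of $h(x+\omega n)-D\log(1+\omega)$ gives
$$\int_0^\infty\Big(\theta(\omega)-\frac1{1+\omega}\Big)\frac{d\omega}\omega=\log s^*. \tag{23}$$

**The gain.** We have $(1-2k)/\gamma=(c-t)/(t(1-t))$ and $t=1/(1+\omega)$. Hence
$$\log s_\rho=\int_0^\infty\Big(c(\omega)-\frac1{1+\omega}\Big)\frac{d\omega}\omega.$$
Apply (23) with $\beta\omega$ in place of $\omega$, and use
$$\int_0^\infty\Big(\frac1{1+\beta\omega}-\frac1{1+\omega}\Big)\frac{d\omega}\omega=-\log\beta.$$
This yields
$$\log s_\rho=\log s^*-\log\beta+\int_0^\infty\frac{\rho^2\,\theta(\omega)\big(1-\theta(\omega)\big)}{1+\rho^2\theta(\omega)}\,\frac{d\omega}\omega.$$
Since $0\le\log\beta\le\rho^2/2$, inequality (10) follows. ∎
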